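# VARIANTS OF NEWTON'S METHOD USING CLOSED AND OPEN QUADRATURE FORMULAS: DO THE ITERATES DETERMINE THE SYSTEM?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether an analytic system of $n$ equations is determined near a simple root, up to a constant matrix factor, by the iteration function of a quadrature variant of Newton's method. For the closed Simpson formula this never happens: the quartic terms can be changed arbitrarily, and the higher terms adjusted, without changing any iterate near the root. For the open Simpson formula and $n\ge2$, almost every system is determined, in the sense of both measure and Baire category. The category statement fails for $n=1$. More generally, for $n\ge 2$ and formulas with positive weights that are exact for linear functions, a generic system is determined if and only if the current iterate is not a node.

AMS Mathematics Subject Classification: 65H10, 65D32, 39B12.
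Key words and phrases: Nonlinear systems, iterative methods, quadrature formulas, inverse problem, divergent series.

## 1. Introduction

Let $F$ be a real analytic map into $\mathbb R^n$, defined near $\alpha\in\mathbb R^n$, and suppose that $\alpha$ solves
$$F(x)=0 \tag{1}$$
with $F'(\alpha)$ nonsingular. Averaging the Jacobian along the Newton step by a quadrature formula gives a family of third-order methods for (1), studied by Frontini and Sormani [5]. Cordero and Torregrosa [4] used the closed and the open Simpson formulas, and Noor and Waseem [8] showed that both choices converge cubically. Nothing in [8] separates the two methods. They obey the same theorems, and their entries in Table 4.1 of that paper agree in every experiment.

This suggests asking how much the iterates reveal. *If two systems produce the same iterates from all starting points near $\alpha$, must they agree up to a constant matrix factor?*

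The closest earlier results known to us concern one-point methods in one variable. Rückert and Schleicher [10, Proposition 2.8], extending a result of Head, characterize the Newton maps of entire functions and show that such a map determines the function up to a constant. Berger and Hill [2] characterize smooth real Newton maps, and Buff and Henriksen [3] characterize the König maps of polynomials with simple roots. We know of no corresponding result for the quadrature methods. For them the unknown map occurs inside the argument of its own derivative.

We show that the two methods of [4, 8] give opposite answers. For the closed formula, every system belongs to a family with $n\binom{n+3}{4}$ parameters whose members all have the same iterates near the root (Theorem 3.1). For the open formula the same family exists in formal power series, but for $n\ge2$ almost all of its members diverge (Theorem 3.3). The main result, Theorem 3.2, is that for $n\ge2$ the open method distinguishes a generic analytic system from *all* other analytic systems. Theorem 3.4 shows that the restriction $n\ge2$ is necessary. All statements are local at the root.

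## 2. Iterative methods

Let $Q[\varphi]=\sum_i w_i\varphi(t_i)$ be a quadrature formula with finitely many distinct nodes $t_i\in[0,1]$ and nonzero weights. We always assume $Q[1]=1$ and $Q[t]=\frac12$. Put
$$N_F=x-F'(x)^{-1}F(x),\qquad z_F(t)=tx+(1-t)N_F,\qquad M_F=Q[F'(z_F(t))].$$

**Algorithm 2.1** [5]. Starting from $x^{(0)}$, compute $x^{(\nu+1)}=\Phi(F)(x^{(\nu)})$, where
$$\Phi(F)=x-M_F^{-1}F. \tag{2}$$

**Algorithm 2.2** [4] (closed formula). Use (2) with nodes $0,\frac12,1$ and weights $\frac16,\frac23,\frac16$.

**Algorithm 2.3** [4] (open formula). Use (2) with nodes $\frac14,\frac12,\frac34$ and weights $\frac23,-\frac13,\frac23$.

Multiplying $F$ by a constant nonsingular matrix does not change $\Phi(F)$. We therefore take $\alpha=0$ and call a *system* a convergent real series
$$F=x+F_2+F_3+\cdots,$$
where $F_k$ is homogeneous of degree $k$. Two distinct systems $F,H$ are *twins* if $\Phi(F)=\Phi(H)$ near $0$.

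We write $O(x^k)$ for a series with no terms of degree below $k$, and $j^kF$ for the Taylor polynomial of degree $k$. The affine space of all $j^kF$ is denoted by $J^k$.

Define
$$\gamma_k=kQ[t^{k-1}],\qquad \beta_k=(k-1)Q[t^{k-2}(1-t)].$$
We distinguish two types of formula.

- $Q$ has **type C** if $1$ is a node, that is, if the current iterate is a node. Then $\gamma_k/k$ has a nonzero limit.
- $Q$ has **type O** if $1$ is not a node and $\beta_k\ne0$ for all $k\ge2$. Then $\gamma_k\to0$.

A formula with positive weights always has one of these types, because $Q[t]=\frac12$ forces a node in $(0,1)$ when $1$ is not a node. Algorithm 2.2 has type C. Algorithm 2.3 has type O, since for it
$$\gamma_{a+1}=(a+1)\frac{2\cdot3^a+2-2^a}{3\cdot4^a},\qquad \beta_{a+1}=a\,\frac{2\cdot3^{a-1}+6-2^a}{3\cdot4^a}>0\quad(a\ge1). \tag{3}$$

As $\gamma_2=1$, there is a largest integer $q\ge2$ with $\gamma_q=1$. We put $D=\dim J^q$. The quadrature errors $\int_0^1\varphi-Q[\varphi]$ in Algorithms 2.2 and 2.3 are $-\varphi^{(4)}(\xi)/2880$ and $7\varphi^{(4)}(\xi)/23040$, with $0<\xi<1$. Hence $q=4$ for both, and $0<\gamma_k<1$ for $k\ge5$ in the open case.

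## 3. Uniqueness analysis

We begin with four lemmas. Give the coefficients of degree $k$ of a map the *weight* $k-1$, and write $F_{[\varepsilon]}(x)=\varepsilon^{-1}F(\varepsilon x)$.

**Lemma 1.** *The following hold for formal series.*

(a) *$\Phi(F)=O(x^3)$, and*
$$\Phi(F)_k=(\gamma_k-1)F_k+\Psi_k(F_2,\dots,F_{k-1}), \tag{4}$$
*where $\Psi_k$ is a weighted homogeneous polynomial of weight $k-1$.*

(b) *If $T\in J^q$ and $j^qG=j^q\Phi(T)$, there is exactly one formal series $H$ with $j^qH=T$ and $\Phi(H)=G$. Each $H_k$ is a weighted homogeneous polynomial of weight $k-1$ in the coefficients of $T$ and $j^kG$.*

(c) *For Algorithms 2.2 and 2.3,*
$$\Phi(F)_3=\tfrac12F_2'F_2,\qquad \Phi(F)_4=F_2'F_3+\tfrac13F_3'F_2-\tfrac34(F_2')^2F_2. \tag{5}$$

*Proof.* The coefficients of $\Phi(F)$ are polynomials in those of $F$. They are weighted homogeneous because $\Phi(F_{[\varepsilon]})=\Phi(F)_{[\varepsilon]}$.

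Let $F-H=\Delta+O(x^{k+1})$ with $\Delta$ homogeneous of degree $k$. Using $\Delta'(x)x=k\Delta$, we get
$$N_F-N_H=(k-1)\Delta+O(x^{k+1}),\qquad M_F-M_H=Q[t^{k-1}]\Delta'+O(x^k). \tag{6}$$
Hence $\Phi(F)-\Phi(H)=(\gamma_k-1)\Delta+O(x^{k+1})$. Together with $\Phi(\mathrm{id})=0$ and $\gamma_2=1$, this proves (a). Solving (4) successively for $k>q$ gives (b).

In (c) the formula $Q$ is exact for cubics, so $M_F(x-N_F)=F(x)-F(N_F)+O(x^5)$. Therefore
$$M_F\Phi(F)=M_FN_F-F(N_F)+O(x^5)=\left(\tfrac12F_2'+\tfrac13F_3'\right)N_F+O(x^5).$$
Now insert $N_F=F_2+2F_3-F_2'F_2+O(x^4)$ and $M_F=I+\frac12F_2'+O(x^2)$. □

By (6), Newton's own map $N_F$ always determines $F$. By Lemma 1, $\Phi(F)$ never determines $F$ formally, since $F_q$ can be chosen freely. The question is which formal solutions converge.

For $\rho\in(0,\infty)^n$, let $\mathcal A$ be the Banach algebra of series with norm $|\varphi|=\sum_a|\varphi_a|\rho^a$. For vectors we add the norms of the components. Put $\|\varphi\|=\sum_kk|\varphi_k|$. Let $\mathcal Y^k$ and $\mathcal X^k$ be the spaces of vector series $\varphi=O(x^k)$ with $|\varphi|<\infty$ and $\|\varphi\|<\infty$, respectively, and let $\mathcal X=\mathcal X^2$. Then
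$$|\varphi'(x)x|=\sum_j\rho_j|\partial_j\varphi|=\|\varphi\|. \tag{7}$$

Call $\rho$ *admissible* for $H$ if $H\in\mathrm{id}+\mathcal X$, the matrices $H'$ and $M_H$ are invertible over $\mathcal A$, and the $j$th component of $N_H$ has norm less than $\rho_j/2$ for each $j$. For any fixed $\sigma\in(0,\infty)^n$, this holds for $\rho=r\sigma$ when $r$ is small.

At a node $t<1$, the $j$th component of $z=z_H(t)$ then has norm at most $\theta\rho_j$, where $\theta<1$. The operators $\varphi\mapsto\varphi\circ z$ and $\varphi\mapsto(\partial_j\varphi)\circ z$ are therefore bounded on $\mathcal A$ and depend smoothly on $z$ in operator norm. Indeed, each derivative costs one power of the degree $k$, and $k^p\theta^k$ is bounded for every $p$. At the node $t=1$ we simply have $z=x$. Thus $\Phi$ is a smooth map from a neighborhood of $H$ in $\mathrm{id}+\mathcal X$ into $\mathcal Y^3$.

Let $L_H=D\Phi(H)$. By (4),
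$$\eta=\eta_d+O(x^{d+1})\quad\Longrightarrow\quad L_H\eta=(\gamma_d-1)\eta_d+O(x^{d+1}). \tag{8}$$

Suppose now that $Q$ has type O, and define the matrices $A_H,B_H$ by
$$A_Hu=Q\big[(1-t)H''(z_H(t))\big(x-\Phi(H),u\big)\big],\qquad B_H=M_H^{-1}A_H(H')^{-1}.$$
The variation of $N_H$ in the direction $\eta$ is $(H')^{-1}\big(\eta'(x)(x-N_H)-\eta\big)$. Differentiating (2) therefore gives
$$L_H\eta=B_H\,\eta'(x)(x-N_H)+K_H\eta, \tag{9}$$
where
$$K_H\eta=M_H^{-1}Q[\eta'(z_H(t))]\,(x-\Phi(H))-(M_H^{-1}+B_H)\eta .$$
The operator $K_H$ is bounded on $\mathcal Y^2$, preserves each $\mathcal Y^k$, and depends smoothly on $H$.

**Lemma 2.** *Let $Q$ have type O.*

(a) *If $\det A_H\not\equiv0$, there is a rational $\sigma$ such that, for each $\rho=r\sigma$ with $r$ small, there are $c>0$ and $k_0$ with*
$$|L_H\eta|\ge c\|\eta\|\qquad(\eta\in\mathcal X^{k_0}). \tag{10}$$

(b) *Let $\rho$ be admissible for $F$ and $H$, and let $F-H=\Delta+O(x^{s+1})$ with $\Delta$ homogeneous of degree $s$. If $\delta$ is homogeneous of degree $k\ge 2$, then $w=(L_F-L_H)\delta$ satisfies*
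$$w=O(x^{k+s-1}),\qquad |w|\le Ck|\delta|,\qquad |w_{k+s-1}-k\beta_s\Delta'\delta|\le C|\delta|, \tag{11}$$
*with $C$ independent of $k$ and $\delta$. The same holds for $w=D^2\Phi(H)(\kappa,\delta)$ if $\kappa\in\mathcal X$ and $\kappa=\Delta+O(x^{s+1})$.*

*Proof.* (a) Choose rational $\sigma_1\gg\dots\gg\sigma_n$ so that one term of the lowest homogeneous part of $\det A_H$ has larger norm than all its other terms together. For small $r$, this term also outweighs the whole remainder of $\det A_H$. Hence $|(\det A_H)u|\ge c_1|u|$ for some $c_1>0$. Using the adjugate of $A_H$, we obtain $|B_Hu|\ge c_2|u|$ with $c_2>0$.

By (7), $|\eta'(x)(x-N_H)|\ge\frac12\|\eta\|$. On the other hand, $|K_H\eta|\le C\|\eta\|/k_0$ on $\mathcal X^{k_0}$. So (9) gives (10) when $k_0$ is large.

(b) We have $F''(z_F(t))-H''(z_H(t))=t^{s-2}\Delta''(x)+O(x^{s-1})$ and $\Delta''(x)(x,u)=(s-1)\Delta'(x)u$. Since $A_H=O(x)$, it follows that
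$$A_F-A_H=\beta_s\Delta'+O(x^s),\qquad B_F-B_H=\beta_s\Delta'+O(x^s). \tag{12}$$
By (9),
$$w=(B_F-B_H)\delta'(x)(x-N_F)-B_H\delta'(x)(N_F-N_H)+(K_F-K_H)\delta .$$
The first term is $k\beta_s\Delta'\delta+O(x^{k+s})$ and the second is $O(x^{k+s})$. Both have norm at most $Ck|\delta|$. The third is $O(x^{k+s-1})$ by (6) and (12), and has norm at most $C|\delta|$. This proves (11).

By smoothness, one may take $C=O(\|F-H\|)$ for $F$ near $H$. The last assertion follows on taking $F=H+\tau\kappa$, dividing by $\tau$, and letting $\tau\to0$. □

The next lemma is the main step. Relation (8) says that $L_H$ essentially preserves the size of a leading term of high degree, whereas (10) says that it multiplies norms by at least a constant times the degree. For the perturbations chosen below, these two facts are incompatible. The idea of comparing formal and convergent solutions of a singular differential operator is classical; see Malgrange [7].

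**Lemma 3.** *Let $n\ge2$ and $m\ge1$, and let $Q$ have type O. Let $F,H$ be twins with $\det A_H\not\equiv0$. Then there exist a rational $\rho$, closed balls $U_F,U_H\subset\mathrm{id}+\mathcal X$ of positive radius centered at $F,H$, and a space $V$ spanned by $D+1$ monomial maps of degree greater than $m$, such that*
$$\|F^1-F^2\|\le C\,|j^q(H^1-H^2)| \tag{13}$$
*whenever $F^i\in U_F$, $H^i\in U_H$, $\Phi(F^i)=\Phi(H^i)$ for $i=1,2$, and $F^1-F^2\in V$.*

*Proof.* Choose a rational $\rho$ that is admissible for both systems and for which (10) holds. Let $\Delta\neq0$ be the lowest homogeneous part of $F-H$, of degree $s$, and choose $l$ with $\partial_l\Delta\ne0$. For a large $k>\max(m,q,k_0,sD)$, put
$$V=\operatorname{span}\{x_1^{si}x_2^{k-si}e_l:\ 0\le i\le D\}.$$

The exponents of $x_1$ in $\partial_l\Delta$ are less than $s$. So the products of $\partial_l\Delta$ with these $D+1$ monomials have no monomial in common, and $|\Delta'\delta|=|\partial_l\Delta|\,|\delta|$ for $\delta\in V$. Put $p=k+s-1$ and $w=(L_F-L_H)\delta$. For large $k$, (11) gives
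$$|w_p|\ge c_3k|\delta|\qquad(\delta\in V), \tag{14}$$
with $c_3>0$ independent of $k$.

We claim that the operator
$$\mathcal T(\delta,\eta)=(L_H\eta-L_F\delta,\ j^q\eta)$$
is injective on $V\times\mathcal X$ when $k$ is large. Suppose that $\mathcal T(\delta,\eta)=0$, and put $\xi=\eta-\delta$. Then $j^q\xi=0$ and $L_H\xi=w$.

If $\delta=0$, then (8) gives $\eta=0$. If $\delta\ne0$, then $w$ begins exactly in degree $p$. By (8), so does $\xi$, and $(\gamma_p-1)\xi_p=w_p$. Since $\gamma_p\to0$, we have $|\xi_p|\ge\frac12|w_p|$ for large $k$. Combining (11), (10) and (14),
$$Ck|\delta|\ \ge\ |w|\ \ge\ c\|\xi\|\ \ge\ cp|\xi_p|\ \ge\ \tfrac12cc_3k^2|\delta| .$$
This is impossible for large $k$, and the claim follows. Fix such a $k$.

By (10), $\mathcal T$ is bounded below on the closed subspace $\{0\}\times\mathcal X^{k_0}$, which has finite codimension. So $\mathcal T$ has closed range and, being injective, is bounded below on all of $V\times\mathcal X$.

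Take $\delta=F^1-F^2$ and $\eta=H^1-H^2$. We have $\Phi(F^1)-\Phi(F^2)=\Phi(H^1)-\Phi(H^2)$. As $\Phi$ is continuously differentiable,
$$|L_H\eta-L_F\delta|\le\epsilon(\|\delta\|+\|\eta\|),$$
where $\epsilon\to0$ with the radii of the balls. For small balls, the lower bound for $\mathcal T$ absorbs this term and yields (13). □

To deal with twins for which $\det A_H\equiv0$, we use a standard argument on sets of infinite codimension (see Tougeron [11]). The terms of degree $d$ of $A_H$ are weighted homogeneous polynomials of weight $d$ in the coefficients of $H$. Hence
$$W_k=\{H:\ \det A_H=O(x^k)\}$$
is an algebraic subset of the complexification of $J^k$.

**Lemma 4.** *If $Q$ has type O, then $\operatorname{codim}W_k\to\infty$.*

*Proof.* The set $W_{k+1}$ lies in the preimage of $W_k$ under truncation, so the codimensions do not decrease. Suppose that they are constant for $k\ge k_1$. Then each component of $W_k$ of least codimension is the full preimage of a component of $W_{k_1}$. Since $W_{k_1}$ has finitely many components, one of them has its full preimage in every $W_k$. For a point $T$ of that component, $\det A_H\equiv0$ whenever $j^{k_1}H=T$.

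Take $H=T+\lambda(x_1^k,\dots,x_n^k)$ with $k>k_1$, and consider the part of degree $n(k-1)$ of $\det A_H$. The monomial $\lambda^n$ already has weight $n(k-1)$, so its coefficient does not depend on $T$. For $T=\mathrm{id}$, (12) shows that this coefficient is $(k\beta_k)^n(x_1\cdots x_n)^{k-1}\ne0$. This is a contradiction. □

We now turn to the main results, starting with the closed case.

**Theorem 3.1.** *Let $n\ge1$ and let $Q$ have type C. If $G$ in Lemma 1(b) converges, then so does $H$. Consequently, for every system $F$ and every homogeneous polynomial map $P$ of degree $q$, there is exactly one system $H$ with*
$$j^qH=j^qF+P,\qquad \Phi(H)=\Phi(F). \tag{15}$$
*In particular, every system has twins.*

*Proof.* Take $\rho=(1,\dots,1)$, and let $\pi$ delete the terms of degree at most $q$. The map
$$\Theta(\varepsilon,\xi)=\pi\big(\Phi(T_{[\varepsilon]}+\xi)-G_{[\varepsilon]}\big)$$
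is smooth from a neighborhood of $(0,0)$ in $\mathbb R\times\mathcal X^{q+1}$ to $\mathcal Y^{q+1}$, and $\Theta(0,0)=0$.

For reasons of weight, $\Psi_k$ has no linear terms. So $D_\xi\Theta(0,0)$ multiplies the part of degree $k$ by $\gamma_k-1$. For $k>q$, the numbers $|\gamma_k-1|/k$ lie between two positive constants, and hence this operator is an isomorphism.

The implicit function theorem gives $\varepsilon\ne0$ and $\xi$ with $\Theta(\varepsilon,\xi)=0$. The terms deleted by $\pi$ vanish because $j^q\Phi(T)=j^qG$. By uniqueness, $H_{[\varepsilon]}=T_{[\varepsilon]}+\xi$, so $H$ converges.

Finally, $\gamma_q=1$ implies $j^q\Phi(j^qF+P)=j^q\Phi(F)$, which gives (15). □

**Remark 3.1.** This solves the inverse problem for Algorithm 2.2 completely. An analytic map $G=O(x^3)$ is an iteration function of that method exactly when $G_3$ and $G_4$ have the form (5). The systems producing $G$ correspond bijectively to the triples $(F_2,F_3,F_4)$ in which $(F_2,F_3)$ solves (5) and $F_4$ is arbitrary.

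**Theorem 3.2.** *Let $n\ge2$ and let $Q$ have type O, as in Algorithm 2.3. Fix any $m\ge1$ and any $T\in J^m$.*

(i) *Let $j^mF=T$, and let the remaining coefficients of $F$ be independent random variables with densities, such that $F$ converges almost surely. (For example, they may be uniform on $[-\epsilon,\epsilon]$.) Then almost surely $F$ has no twin.*

(ii) *For every $\rho$, the systems that have a twin form a meagre subset of $T+\mathcal X^{m+1}$.*

*In both parts, no restriction is placed on the Taylor polynomial or the domain of convergence of the twin.*

*Proof.* Consider the formal series $F$ with $j^mF=T$, with the topology of coefficientwise convergence. Call a closed set $S$ of such series *thin* if there is a space $V$, spanned by finitely many monomial maps of degree greater than $m$, such that $S$ meets every translate of $V$ in a Lebesgue null set.

By Fubini's theorem, a thin set has probability zero in (i). Its intersection with $T+\mathcal X^{m+1}$ is closed and has empty interior. It therefore suffices to cover the systems having a twin $H$ by countably many thin sets.

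*Case 1: $\det A_H\equiv0$.* By Lemma 4, choose $k>\max(m,q)$ with $\operatorname{codim}W_k>D+\dim J^m$. By Lemma 1, $j^kF$ is a polynomial function of $(j^qF,j^kH)\in J^q\times W_k$. It thus lies in a fixed complex algebraic set of dimension at most
$$D+\dim W_k<\dim J^k-\dim J^m .$$
Some polynomial vanishes on this set without vanishing identically on the affine space $\{j^mF=T\}\subset J^k$. Its zeros define a thin set containing all such $F$.

*Case 2: $\det A_H\not\equiv0$.* Apply Lemma 3 to every such pair $(F,H)$. There are countably many rational $\rho$, and each space $\mathcal X$ is separable. Hence the interiors of countably many of the products $U_F\times U_H$ cover all the pairs. For one of these products, put
$$S=\{F^1\in U_F:\ j^mF^1=T,\ \ \Phi(F^1)=\Phi(H^1)\text{ for some }H^1\in U_H\}.$$
Closed balls of $\mathcal X$ are compact for coefficientwise convergence, and the equation $\Phi(F^1)=\Phi(H^1)$ is a family of polynomial equations in the coefficients. So $S$ is compact, and in particular closed.

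Choose one $H^1$ for each $F^1\in S$. On any translate of $V$, (13) shows that $F^1$ is a Lipschitz function of $j^qH^1$. The intersection of $S$ with that translate is thus a Lipschitz image of a subset of $\mathbb R^D$. It is null, since $\dim V=D+1$. Hence $S$ is thin. □

The next theorem has a weaker conclusion, but it applies to every system. Its second step uses the polynomial-dependence argument of Ilyashenko [6] and Pérez-Marco [9].

**Theorem 3.3.** *Let $n\ge2$ and consider Algorithm 2.3. For every system $F$, the homogeneous quartic maps $P$ for which (15) has a convergent solution form a Lebesgue null set.*

*Proof. Step 1: a divergent series.* Let $P_*=x_1^3x_2e_2$, and let $H^*$ be the formal solution of $\Phi(H^*)=0$ with $j^4H^*=\mathrm{id}+P_*$. We seek it in the form
$$H^*=(x_1,\ x_2u(x_1),\ x_3,\dots,x_n),\qquad u(y)=\sum_{i\ge0}b_iy^{3i},\quad b_0=b_1=1.$$
With $y=x_1$, we have $N_{H^*}=x_2(yu'/u)e_2$. Put $g_i=\gamma_{3i+1}$ and $d_i=\beta_{3i+1}$. The equation $M_{H^*}x=H^*$ reduces to
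$$u=\sum_{i\ge0}g_ib_iy^{3i}+\frac{yu'}{u}\sum_{i\ge1}d_ib_iy^{3i}.$$

Write $1/u=1-\sum_{i\ge1}v_iy^{3i}$, so that $v_1=1$ and $b_i=v_i+\sum_{j=1}^{i-1}b_jv_{i-j}$. After division by $u$, the equation becomes
$$(1-g_i)v_i=\sum_{j=1}^{i-1}\big[g_i-g_j+3(i-j)d_j\big]b_jv_{i-j}\qquad(i\ge2). \tag{16}$$
Since $0<g_i<1$ for $i\ge2$, this recursion determines $u$. By uniqueness, $H^*$ has the stated form.

Let $a=3j\ge3$ and $\tau=(3/4)^a$. From (3),
$$\tfrac12(a+1)\tau\le g_j\le\tfrac23(a+1)\tau,\qquad d_j\ge\tfrac16a\tau,\qquad g_{j+1}\ge\tfrac15(a+4)\tau .$$
So the bracket in (16) is at least $(a-2)\tau/3$ if $i-j\ge2$, and at least $(a+4)\tau/30$ if $i-j=1$. By induction, all $v_i$ and $b_i$ are positive.

Keeping only the term $j=1$, where $g_1=1$ and $d_1=\frac14$, we get $v_i\ge\frac14(3i-7)v_{i-1}$. Thus $1/u$ diverges, and so do $u$ and $H^*$.

*Step 2.* Fix a homogeneous quartic map $P_0$, and let $H(\lambda)$ be the formal solution of (15) for $P=P_0+\lambda P_*$. By the weights in Lemma 1(b), $H(\lambda)_{3i+1}$ is a polynomial in $\lambda$ of degree at most $i$, in which $\lambda^i$ has coefficient $H^*_{3i+1}$.

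Suppose that $H(\lambda)$ converges for a set of $\lambda$ of positive measure. Then there is a constant $C$ such that, on some set of finite measure $\mu>0$, all coefficients of $H(\lambda)_{3i+1}$ are bounded by $C^i$ for every $i\ge1$. By Pólya's inequality [1], the supremum of the modulus of a monic polynomial of degree $i$ on a real set of measure $\mu$ is at least $2(\mu/4)^i$. So the coefficients of $H^*_{3i+1}$ are bounded by $(4C/\mu)^i$, contrary to Step 1.

The Borel set of those $P$ for which the solution converges therefore meets every line parallel to $P_*$ in a null set. Fubini's theorem completes the proof. □

Lemma 3 needed many monomials of the same degree, and hence two variables. We now show that the conclusion really changes in one variable.

**Theorem 3.4.** *Let $n=1$ and consider Algorithm 2.3. For $\rho=1$, there is a nonempty open subset of $\mathrm{id}+\mathcal X$ in which every function has a twin.*

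*Proof. Step 1: one pair of twins.* Here (5) reads
$$\Phi(f)=f_2^2x^3+3f_2(f_3-f_2^2)x^4+O(x^5), \tag{17}$$
where $f_k$ now denotes a coefficient. These terms are the same for $f^0=x+x^2$ and for $x-x^2+2x^3$. By Lemma 1(b), for each $k\ge4$ there is a polynomial $h^0=x-x^2+2x^3+\cdots$ with $\Phi(f^0)-\Phi(h^0)=O(x^{k+1})$. By (4), the map
$$\Theta(\varepsilon,\xi)=\varepsilon^{-1}\big(\Phi(f^0_{[\varepsilon]}+\xi)-\Phi(h^0_{[\varepsilon]}+\xi)\big)$$
takes a neighborhood of $(0,0)$ in $\mathbb R\times\mathcal X^k$ into $\mathcal Y^{k+1}$. It extends smoothly to $\varepsilon=0$, with $\Theta(0,\xi)=2L_{\mathrm{id}+\xi}x^2$ and $\Theta(0,0)=0$.

By Lemma 2(b) and weighted homogeneity, $D_\xi\Theta(0,0)x^j=2(j+O(1))x^{j+1}$, where the bound does not depend on $k$. For large $k$ this operator is an isomorphism. The implicit function theorem gives twins $f,h$ with $f_2=-h_2\ne0$.

Rescale both so that $\rho=1$ is admissible and the series $x^{-2}B_f\cdot(x-N_f)=f_2+O(x)$ and $x^{-2}B_h\cdot(x-N_h)=h_2+O(x)$ are invertible in $\mathcal A$. The first term of (9) is then an isomorphism $\mathcal X\to\mathcal Y^3$ that maps $\mathcal X^j$ onto $\mathcal Y^{j+1}$. The inclusion $\mathcal X\to\mathcal Y^2$ is compact, so $L_f,L_h:\mathcal X\to\mathcal Y^3$ are Fredholm operators of index zero.

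If $L_h$ is invertible, the inverse function theorem gives every function near $f$ a twin near $h$, and we are done. The same applies with $f$ and $h$ interchanged.

*Step 2: neither operator is invertible.* By (17), an element of either kernel has no terms of degree $2$ or $3$. By (8), it is determined by its quartic term. So both kernels and both cokernels have dimension one. Let $\kappa=x^4+\cdots$ span $\ker L_h$. Let $\lambda,\mu$ be nonzero continuous functionals on $\mathcal Y^3$ that annihilate the ranges of $L_h,L_f$, respectively. Put
$$\lambda_j=\lambda(x^j),\qquad \mu_j=\mu(x^j),\qquad \Lambda_j=\sup_{i\ge j}|\lambda_i|.$$

For $j\ge3$, any $g\in\mathcal Y^{j+1}$ equals $B_h\,\eta'(x)(x-N_h)$ for some $\eta\in\mathcal X^j$ with $|\eta|\le C|g|/j$. Then $\lambda(g)=-\lambda(K_h\eta)$, which gives $\Lambda_{j+1}\le C'\Lambda_j/j$.

No $\Lambda_j$ is zero. Otherwise there would be a largest $d$ with $\lambda_d\ne0$. But (8) excludes $d\ge5$, and the expansions $L_hx^2=2h_2x^3+\cdots$ and $L_hx^3=3h_2x^4+\cdots$ exclude $d=3,4$. Hence $|\lambda_j|=\Lambda_j>0$ for large $j$.

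By (8) and (9),
$$L_hx^j=(\gamma_j-1)x^j+(jh_2+O(1))x^{j+1}+r_j,\qquad r_j\in\mathcal Y^{j+2},\quad |r_j|=O(j). \tag{18}$$
Applying $\lambda$ gives $j\lambda_{j+1}/\lambda_j\to1/h_2$. In the same way, $j\mu_{j+1}/\mu_j\to1/f_2=-1/h_2$. From (18) and Lemma 2(b) we now obtain
$$\mu(L_hx^j)=(-2+o(1))\mu_j,\qquad \lambda\big(D^2\Phi(h)(\kappa,x^j)\big)=(1+o(1))\,j\lambda_{j+3}.$$
The ratios of consecutive terms of these two sequences eventually have opposite signs, so the sequences are linearly independent. Hence there is a polynomial $\eta\in\mathcal X$ with
$$\mu(L_h\eta)=0,\qquad \lambda\big(D^2\Phi(h)(\kappa,\eta)\big)\ne0 .$$

Since $\mu\circ L_h\ne0$, the derivative of $(\tilde f,\tilde h)\mapsto\Phi(\tilde f)-\Phi(\tilde h)$ at $(f,h)$ maps onto $\mathcal Y^3$. It has a bounded right inverse because $L_f$ is Fredholm. The pairs of twins near $(f,h)$ therefore form a smooth manifold. Since $L_h\eta$ lies in the range of $L_f$, this manifold contains a curve $(f^\tau,h^\tau)$ with $h^\tau=h+\tau\eta+O(\tau^2)$.

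The scalar Schur complement of $L_{h^\tau}$, taken with respect to the kernel and cokernel of $L_h$, is $\tau\lambda(D^2\Phi(h)(\kappa,\eta))+O(\tau^2)$. So $L_{h^\tau}$ is invertible for small $\tau\ne0$. The argument at the end of Step 1 now applies to $(f^\tau,h^\tau)$. □

## 4. Examples

**Example 4.1.** On a quadratic system the integrand $F'(z_F(t))$ is affine in $t$, so Algorithms 2.2 and 2.3 have the same iteration function. This covers Examples 4.1, 4.3 and 4.4 of [8], where $n=4,3,2$. By Theorem 3.1, near the computed roots these systems lie in families with $140$, $45$ and $10$ parameters that the closed method cannot distinguish. By Theorem 3.3, for the open method only a null set of the same parameters gives an analytic system.

**Example 4.2.** The first correction to a twin can be computed from (9). For Algorithms 2.2 and 2.3 and a homogeneous quartic $P$, the part of degree five of $L_FP$ is $\frac32F_2'P+\frac14P'F_2$. So the solution of (15) satisfies
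$$H_5-F_5=\frac{6F_2'P+P'F_2}{4(1-\gamma_5)} .$$
For the closed formula $\gamma_5=\frac{25}{24}$. Take $F=(x_1+x_2^2,\ x_2+x_1^2)$. For every real $\lambda$ there is then an analytic system
$$H=\big(x_1+x_2^2+\lambda x_1^4-24\lambda x_1^3x_2^2,\ \ x_2+x_1^2-72\lambda x_1^5\big)+O(x^6)$$
on which Algorithm 2.2 produces exactly the same iterates as on $F$, from every starting point near $0$.

**Example 4.3.** Table 4.1 applies Theorems 3.1 and 3.2 to some familiar formulas.

Table 4.1. (Analytic systems determined by the iteration function, $n\ge2$)

| Formula | Nodes | $q$ | Type | Systems determined |
|---|---|---|---|---|
| Trapezoidal | $0,1$ | 2 | C | none |
| Midpoint | $\frac12$ | 2 | O | almost all |
| Radau | $\frac13,1$ | 3 | C | none |
| Radau | $0,\frac23$ | 3 | O | almost all |
| Closed Simpson | $0,\frac12,1$ | 4 | C | none |
| Open Simpson | $\frac14,\frac12,\frac34$ | 4 | O | almost all |
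| Gauss | $\frac12\pm\frac{\sqrt3}{6}$ | 4 | O | almost all |

The two Radau formulas are mirror images and have the same accuracy, yet they fall on opposite sides.

**Remark 4.1.** Theorem 3.2 applies to arbitrarily small random perturbations, of arbitrarily high order, of any given system. It does not decide whether a particular polynomial system has a twin. Exceptions do exist: under every formula $Q$, the systems $(x_1,x_2)$ and $(x_1,x_2+x_1^2)$ both have $\Phi=0$.

## 5. Conclusion

The closed and open methods of [4, 8] have the same order and the same leading error terms, but their iteration functions carry different amounts of information. Near a simple root, the closed method determines no analytic system. The open method determines a generic analytic system of two or more equations up to a constant matrix, although it fails to do so on an open set of scalar equations. For $n\ge2$ and positive formulas exact for linear functions, the outcome depends only on whether the current iterate is a node.
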